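# On the entropy limit of conditional quantile prediction for non-stationary spatial processes

Claude

*Autonomous unpublished manuscript*

*Sur la limite entropique de la prédiction par quantile conditionnel des processus spatiaux non stationnaires*

**Abstract.** Each site of a lattice field is predicted from the other sites of the same realization, and losses are averaged over sites. We show that the cost of non-stationarity is governed by the entropy of the bounded pattern that produces it. At zero entropy, one predictor attains the quantile risk of the oracle when the responses are continuous increasing transforms of a stationary field, with an integrable envelope. Neither mixing nor local stationarity is required. For trends of entropy $h$ in stationary Gaussian noise, with spectral density bounded away from zero and infinity, we find the exact worst-case logarithmic loss. It is given by a water-filling version of Kolmogorov's interpolation formula. Finally, every bounded ergodic trend of positive entropy makes all predictors arbitrarily inefficient under some Gaussian Markov noise.

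**Résumé.** Nous montrons que le coût de la non-stationnarité en prédiction spatiale, moyenné sur les sites, est régi par l'entropie du motif borné qui la produit. À entropie nulle, un même prédicteur égale l'oracle pour les transformées continues croissantes d'un champ stationnaire, à enveloppe intégrable. Pour un bruit gaussien stationnaire dont la densité spectrale et son inverse sont bornées, nous calculons exactement la perte logarithmique dans le pire cas. Toute tendance ergodique bornée d'entropie positive rend les prédicteurs arbitrairement inefficaces pour un certain bruit markovien gaussien.

**Mathematical subject classification (2020).** 62M30, 62M20, 62G20, 62C20, 37A35.

## 1. Introduction

Maps of pollutants, soils or crop yields are drawn by predicting a field at sites where it was not measured. Usually only one realization is available, and its law varies from place to place. It is therefore important to know how much variation a nonparametric predictor can tolerate.

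Biau and Cadre [4] studied kernel prediction of stationary mixing fields, and Hallin et al. [14] estimated their conditional quantiles. Dabo-Niang et al. [10] added a kernel in the location to handle non-stationarity. Kanga et al. [17] carried this two-kernel method over to conditional quantiles of mixing, locally identically distributed fields. Kurisu [18] and Das et al. [11] treated regression and prediction for locally stationary fields. All these non-stationary results require nearby sites to have nearby laws.

The hypothesis behind [17] is that sufficiently many sites have nearly the law of the site to be predicted. Spatial proximity is only one way of finding such sites. This suggests asking which arrangements of local laws can be learned at all, and what is lost for the others. We answer in terms of the entropy per site $h$ of a bounded pattern that drives the field. Throughout, losses are averaged over sites.

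- **Zero entropy costs nothing** (Theorem 2). One predictor does as well as every bounded continuous local rule that knows the pattern. For continuous increasing transforms of a stationary field, with an integrable envelope, it matches the true conditional quantile given all other sites. No mixing is assumed.
- **Entropy $h$ has an exact price** (Theorem 3). Consider a trend in stationary Gaussian noise whose spectral density $f$ is bounded away from zero and infinity. The worst-case logarithmic loss is that of kriging with $f$ replaced by $\max(f,\lambda)$, where $\frac12\int\log^+(\lambda/f)=h$. One predictor attains this value without knowing $f$, $h$ or the family of trends.
- **No positive entropy is harmless** (Theorem 4). Every bounded ergodic trend of positive entropy defeats all predictors, by an arbitrarily large factor, under a suitable Gaussian Markov noise.

For closed shift-invariant families of bounded trends, the worst-case efficiency is thus either one or zero (Corollary 5).

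Zero entropy has long been linked to the separation of signal from noise. We refer to Furstenberg [12], Kamae [16], Weiss [23], and McGoff and Nobel [19]. Theorem 2, the easiest of our results, is in this tradition. Its proof combines Besag's coding sets [3] with expert aggregation, which Biau and Patra [5] used for quantiles of time series and Cohen et al. [8] for sequentially scanned fields. Verdú and Weissman [22] studied the entropy of one coordinate given all the others.

To our knowledge, Theorems 3 and 4 are new. The first rests on the Brascamp–Lieb inequality and on Wyner's soft covering [24]. The second uses Austin's weak Pinsker theorem [1], together with the asymptotic normality of Fourier transforms at almost every frequency, an idea due to Peligrad and Wu [21].

Section 2 defines the predictor and states the results. Complete proofs are in Section 3.

## 2. New quantile predictor

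Let $\mathcal I_n=\{1,\dots,n\}^N$ and $\hat n=n^N$. Distances between sites are taken in the sup norm. We consider variables $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathcal I_n$, whose law may depend on $n$. A predictor at site $i$ may use all the data except $Y_i$.

Fix $0<\alpha<1$ and let $\ell_\alpha(u)=u(\alpha-\mathbf 1_{u<0})$. Quantile predictors $\tilde t$ and predictive densities $\tilde p$ have risks

$$
R_n(\tilde t)=\frac1{\hat n}\sum_{i\in\mathcal I_n}\mathbb E\,\ell_\alpha(Y_i-\tilde t_i),
\qquad
\mathcal L_n(\tilde p)=-\frac1{\hat n}\sum_{i\in\mathcal I_n}\mathbb E\log\tilde p_i(Y_i).
$$

A predictive density specifies the quantiles at all levels at once.

Non-stationarity is described by a *pattern* $\theta=(\theta_i)_{i\in\mathcal I_n}$ with values in $\mathbb R^p$. A *family* $\Theta=(\Theta_n)$ is a sequence of sets of patterns, all satisfying $|\theta_i|\le B$ for a common constant $B$. An *$L$-block* is a translate of $\mathcal I_L$ by a vector of $L\mathbb Z^N$. Let $D(\theta,L,\delta)$ be the least size of a dictionary $\mathcal D$ of arrays on $\mathcal I_L$, called words, such that

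$$
\sum_{L\text{-blocks }b\subset\mathcal I_n}\ \min_{w\in\mathcal D}\|\theta_b-w\|_1\le\delta\hat n .
$$

Here $\|\cdot\|_1$ is the sum over sites of the Euclidean norms. The entropy of the family is

$$
h(\Theta)=\sup_{\delta>0}\ \limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}\frac{\log D(\theta,L,\delta)}{L^N}.
\tag{1}
$$

A closed shift-invariant set $\mathcal S\subset[-B,B]^{\mathbb Z^N}$ defines a family by restriction to $\mathcal I_n$. The entropy of this family is at most the topological entropy $h_{\rm top}(\mathcal S)$.

Our predictors combine rules that act on one block at a time.

- For an integer $a\geq1$, let $[\cdot]_a$ round each coordinate to the nearest point of $a^{-1}\mathbb Z\cap[-a,a]$. A *quantile rule* of side $L$ assigns to each site $i$ of an $L$-block a rational number. This number depends only on the rounded data of the block, $Y_i$ excluded.
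- A *density rule* of side $L$ is given by a finite Gaussian mixture on $\mathbb R^{\mathcal I_L}$, with rational weights, rational means and a common rational positive definite covariance. It returns the conditional density of each coordinate given the others.

Each kind of rule forms a countable set, which we list. By repeating the zero rule, we arrange that the $k$-th quantile rule is bounded by $k$.

Cut $\mathcal I_n$ into $J$ ordered cubes of side $\lfloor\sqrt n\rfloor$, called districts, leaving $o(\hat n)$ sites over. A rule of side $L$ is applied to each $L$-block contained in a district. At the remaining sites it returns $0$, or the standard normal density. Write $t_i^k$ and $p_i^k$ for the outputs of the $k$-th rules, and $\bar\ell_k(c)$ for the average loss of rule $k$ in district $c$. With $K=\lceil\log n\rceil$, we set for $i$ in district $c$

$$
\hat t_i=\sum_{k\le K}w_{k,c}\,t_i^k,\qquad
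\hat p_i=\sum_{k\le K}w_{k,c}\,p_i^k,\qquad
w_{k,c}\propto\exp\Big(-\tau\sum_{c'<c}\bar\ell_k(c')\Big).
\tag{2}
$$

The weights sum to one. For $\hat t$ we use the loss $\ell_\alpha$ and $\tau=1/(K\sqrt J)$. For $\hat p$ we use the logarithmic loss and $\tau=1$. Outside the districts, both return the default values above. Neither $\hat t_i$ nor $\hat p_i$ uses $Y_i$, and neither depends on $\Theta$ or on the law of the data.

### 2.1. Assumptions

Each result uses only the hypothesis named in it. Integrals of spectral densities are over the torus $\mathbb T^N=\mathbb R^N/\mathbb Z^N$, and $\chi_\omega(j)=\exp(2\pi\sqrt{-1}\,\omega\cdot j)$.

**(H₁)** The laws of $(X_i,Y_i)$, over all $n$ and $i$, form a tight set.

**(H₂)** $Y_i=g(\theta_i,X_i,\varepsilon_i)$, where $(X_i,\varepsilon_i)_{i\in\mathbb Z^N}$ is strictly stationary. The function $g$ is continuous and is an increasing bijection of $\mathbb R$ in its last argument. Moreover $\mathbb E\sup_{|a|\le B}|g(a,X_0,\varepsilon_0)|<\infty$.

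**(H₃)** There is no covariate, $p=1$ and $Y_i=\theta_i+\varepsilon_i$. The field $\varepsilon$ is centred, stationary and Gaussian, with $\mathbb E\varepsilon_0\varepsilon_j=\int\chi_\omega(j)f(\omega)\,d\omega$ and $0<\inf f\le\sup f<\infty$.

Under (H₂), let $\mathcal G_i$ be generated by all the covariates and by $(\varepsilon_j)_{j\ne i}$. Let $q_i$ be the lower conditional $\alpha$-quantile of $\varepsilon_i$ given $\mathcal G_i$. The *oracle* is

$$
t_i^*=g(\theta_i,X_i,q_i),
$$

the true conditional quantile of $Y_i$ given the covariates and all the other responses on $\mathbb Z^N$. No predictor has a smaller risk.

Under (H₃), the oracle's conditional variance is given by Kolmogorov's formula $\sigma_0^2=(\int 1/f)^{-1}$, and $R_n(t^*)=c_\alpha\sigma_0$ for a constant $c_\alpha>0$. We call the noise *Markov* when $1/f$ is a trigonometric polynomial.

**Remark 1.** The locally stationary pattern $\theta_i=i/n$ has zero entropy, because its blocks are nearly constant. So do periodic patterns. So does $\theta_i=\cos P(i)$ for any real polynomial $P$, since the coefficients of $P$ modulo $2\pi$ provide a dictionary of size polynomial in $L/\delta$. In this last example, neighbouring sites may have very different laws at every $n$. Pairs of zero-entropy patterns have zero entropy, so these features can be combined.

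### 2.2. Main results

Let $\theta_i^r$ list the values of $\theta$ within distance $r$ of $i$. Let $V_i^r$ list the data within distance $r$ of $i$, except $Y_i$. Entries outside $\mathcal I_n$ are set to zero.

**Theorem 2.** *Let $h(\Theta)=0$, and choose any $\theta=\theta^{(n)}\in\Theta_n$ for each $n$.*

*(a) Under (H₁), for every $r\ge0$ and every bounded continuous function $\Psi$,*

$$
\limsup_{n\to\infty}\frac1{\hat n}\sum_{i\in\mathcal I_n}
\mathbb E\big[\ell_\alpha(Y_i-\hat t_i)-\ell_\alpha\big(Y_i-\Psi(\theta_i^r,V_i^r)\big)\big]\le0 .
$$

*(b) Under (H₂), $R_n(\hat t)-R_n(t^*)\to0$. If the conditional $\alpha$-quantile of $\varepsilon_0$ given $\mathcal G_0$ is almost surely unique, then for every $u>0$,*

$$
\frac1{\hat n}\sum_{i\in\mathcal I_n}\mathbb P(|\hat t_i-t_i^*|>u)\to0 .
$$

The target in [17] is the quantile of $Y_i$ given $X_i$. If this quantile is a bounded continuous function of $(\theta_i,X_i)$, part (a) with $r=0$ shows that $\hat t$ predicts at least as well as the target itself, under any dependence.

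The next result gives the exact price of positive entropy. For $h\ge0$, define $\lambda\ge\operatorname{ess\,inf}f$ and $\sigma_h$ by

$$
\frac12\int\log\frac{\max(f,\lambda)}{f}=h,
\qquad
\sigma_h^2=\Big(\int\frac1{\max(f,\lambda)}\Big)^{-1}.
\tag{3}
$$

**Theorem 3.** *Assume (H₃) and let $0\le h<\infty$.*

*(a) For every family with $h(\Theta)\le h$,*

$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}\mathcal L_n(\hat p)\le\tfrac12\log(2\pi e\,\sigma_h^2).
$$

*(b) For every $\eta>0$ there is a closed shift-invariant set $\mathcal S$ of trends, with values in a finite set and $h_{\rm top}(\mathcal S)\le h$, such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde p}\ \sup_{\theta\in\mathcal S}\mathcal L_n(\tilde p)\ge\tfrac12\log(2\pi e\,\sigma_h^2)-\eta .
$$

*The infimum is over all predictive densities, including those that depend on $f$ and $\mathcal S$.*

The family in (b) is adapted to the noise. Conversely, a noise can be adapted to any given source of positive entropy.

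**Theorem 4.** *Let $(\theta_i)_{i\in\mathbb Z^N}$ be a bounded, real, stationary and ergodic field of positive Kolmogorov–Sinai entropy. For every $\eta\in(0,1)$ there is a Markov noise $\varepsilon$ as in (H₃), independent of $\theta$, with the following property. For $Y=\theta+\varepsilon$, every measurable function $\tilde t$ of $(Y_j)_{j\ne0}$ satisfies*

$$
\mathbb P\big(|Y_0-\tilde t|\le\sigma_0/\eta\big)\le\eta .
$$

**Corollary 5.** *Let $\mathcal S\subset[-B,B]^{\mathbb Z^N}$ be non-empty, closed and shift-invariant. Then*

$$
\inf_f\ \liminf_{n\to\infty}\ \frac{c_\alpha\sigma_0}{\inf_{\tilde t}\sup_{\theta\in\mathcal S}R_n(\tilde t)}
=\begin{cases}1&\text{if }h_{\rm top}(\mathcal S)=0,\\0&\text{if }h_{\rm top}(\mathcal S)>0,\end{cases}
$$

*where $f$ ranges over the noises of (H₃), or only over the Markov ones.*

**Remark 6.** (i) Formula (3) joins the two classical prediction formulas. At $h=0$ it is Kolmogorov's interpolation variance. Once $\lambda\ge\sup f$, it equals $e^{2h}\exp\int\log f$, which is Szegő's one-sided prediction variance multiplied by $e^{2h}$.

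(ii) The jump in Corollary 5 comes from predicting with data on all sides. In one-sided prediction, the chain rule bounds the Bayes excess logarithmic loss by the entropy, whatever $f$ is. By contrast, let $f=e^{-2h/\mu}$ on a set of measure $\mu$ and $f=1$ elsewhere. Then $\sigma_h=1$, while $\sigma_0\to0$ as $\mu\to0$.

(iii) Let $F_i$ be the oracle's conditional distribution function and $\hat q_{i,\alpha}$ the $\alpha$-quantile of $\hat p_i$. In the setting of Theorem 3(a), Pinsker's inequality gives

$$
\limsup_n\frac1{\hat n}\sum_i\mathbb E\sup_\alpha|F_i(\hat q_{i,\alpha})-\alpha|^2\le\tfrac12\log(\sigma_h/\sigma_0).
$$

## Conclusion

For prediction averaged over sites, local stationarity can be replaced by zero entropy and mixing can be dropped. Among shift-invariant families of bounded trends, no weaker condition works for all Gaussian noises. Averaging over sites is necessary, since changing a pattern at one site changes neither its entropy nor the other observations. The exact constant (3) is proved for Gaussian noise and logarithmic loss. We do not obtain rates of convergence, and the predictor (2) is not designed for fast computation.

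## 3. Proofs of the results

We write $\mathsf H$ for differential entropy and $I$ for mutual information. The following standard facts are used.

**(F1)** [7, Theorem 2.2] Suppose that a loss is convex and that, in each of $T$ rounds, the losses of $K$ experts lie in an interval of length $\Delta$. The exponentially weighted average with rate $\tau$ has total loss at most that of the best expert plus $(\log K)/\tau+\tau T\Delta^2/8$. With the best $\tau$, this excess is $\Delta\sqrt{T(\log K)/2}$.

**(F2)** [9] If $\varepsilon\sim N(0,\Sigma)$ is independent of $\theta$ and $Y=\theta+\varepsilon$, then

$$
\mathsf H(Y)=I(\theta;Y)+\tfrac12\log\det(2\pi e\Sigma),\qquad
I(\theta;Y)\le\tfrac12\mathbb E\,\theta^\top\Sigma^{-1}\theta .
$$

If $G\sim N(0,v\,\mathrm{Id}_k)$ and $\mathbb E|G-U|^2\le k\Delta$, then $I(G;U)\ge\frac k2\log(v/\Delta)$.

**(F3)** For a bounded, real, even function $a$, let $T_L(a)$ be the matrix with entries $\hat a(i-j)=\int\chi_\omega(i-j)a(\omega)\,d\omega$, for $i,j\in\mathcal I_L$. If $\phi$ is continuous on $[\inf a,\sup a]$, then

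$$
\|\phi(T_L(a))-T_L(\phi\circ a)\|_{\rm HS}^2=o(L^N).
$$

This is a form of Szegő's theorem. For polynomials it follows from $\sum_{i\in\mathcal I_L,\,j\notin\mathcal I_L}|\hat a(i-j)|^2=o(L^N)$, and in general from uniform approximation. In particular, the diagonal entries of $\phi(T_L(a))$ converge to $\int\phi\circ a$ in mean over the sites.

**(F4)** [13] Under (H₃), the conditional covariance of $\varepsilon$ on an $L$-block, given $\varepsilon$ at all other sites of $\mathbb Z^N$, is $T_L(1/f)^{-1}$.

**Proof of Theorem 2.** (a) By Lemma 7 below, it suffices to find, for each $\eta>0$, finitely many quantile rules one of which is within $O(\eta)$ of $\Psi$ in average loss. The choice among them may depend on $n$ and $\theta$. Constants below depend only on $N$ and on $A=1+\sup|\Psi|$.

By tightness and uniform continuity on compact sets, we can choose $\delta>0$ and an integer $a\ge\max(A,1/\eta)$ with the following property. Replacing $V_i^r$ by $[V_i^r]_a$, and $\theta$ by any pattern $\theta'$ bounded by $B$ with $\|\theta-\theta'\|_1\le2\delta\hat n$, changes $\Psi$ by at most $\eta$ on average over sites and in expectation.

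Since $h(\Theta)=0$, there is $L\ge r/\eta$ such that, for large $n$, every $\theta\in\Theta_n$ has a dictionary $\mathcal D$ of accuracy $\delta$ with

$$
(r+1)^N\log|\mathcal D|\le\eta^2L^N .
$$

Move the entries of its words to a fixed finite $\delta$-net of the ball of radius $B$. The accuracy becomes $2\delta$, and only finitely many dictionaries can now occur.

We build a rule from each such $\mathcal D$. Call a site of the block interior if its neighbourhood of radius $r$ lies in the block. At other sites predict $0$, which costs $O(\eta)$ per site of the block. Split the interior sites into their classes modulo $r+1$, and order each class. Along each class, run the exponentially weighted average of the experts

$$
i\mapsto\Psi(w_i^r,[V_i^r]_a),\qquad w\in\mathcal D,
$$

scored against the rounded responses.

Two sites of a class are at distance at least $r+1$. Hence the weights and the experts used at $i$ do not involve $Y_i$. By (F1) and the Cauchy–Schwarz inequality, the regret summed over the classes is at most

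$$
2A\sqrt{(r+1)^NL^N\log|\mathcal D|}\le2A\eta L^N .
$$

For $t,t'\in[-A,A]$, the difference $\ell_\alpha(y-t)-\ell_\alpha(y-t')$ is Lipschitz in $y$ and constant on each side of $[-A,A]$. Scoring against the true responses therefore changes the regret by $O(\eta)$ per site. Rounding the outputs to rationals yields a quantile rule.

In every block, this rule is within $O(\eta)$ per site of the word nearest to $\theta$. The blocks contained in districts cover all but $o(\hat n)$ sites. This proves (a).

(b) Condition (H₂) implies (H₁). It also gives

$$
|t_i^*|\le\frac{\mathbb E\big[\sup_{|a|\le B}|g(a,X_i,\varepsilon_i)|\ \big|\ \mathcal G_i\big]}{\min(\alpha,1-\alpha)},
$$

where the right side is integrable and has the same law for all $i$. Truncating $t_i^*$ at a high level thus changes it little in $L^1$, uniformly in $i$ and $\theta$.

The variable $q_0$ is $\mathcal G_0$-measurable. It is therefore a limit in probability of continuous functions $\psi$ of finitely many covariates and finitely many $\varepsilon_j$ with $j\neq0$. Each $\varepsilon_j$ is a continuous function of $(\theta_j,X_j,Y_j)$. Apply $\psi$ around $i$, substitute the result for $q_i$ in $g(\theta_i,X_i,q_i)$, and truncate. For any $\eta>0$, this gives $r$ and a bounded continuous $\Psi$ with

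$$
\mathbb E|t_i^*-\Psi(\theta_i^r,V_i^r)|\le\eta
$$

at all sites farther than $r$ from the boundary. Part (a) gives $\limsup(R_n(\hat t)-R_n(t^*))\le0$. The excess risk at each site is non-negative, because $\hat t_i$ is $\mathcal G_i$-measurable. The first claim follows.

Now suppose that the quantile is unique. The function

$$
(a,t)\mapsto\mathbb E[\ell_\alpha(g(a,X_i,\varepsilon_i)-t)\mid\mathcal G_i]
$$

is continuous on $\{|a|\le B\}\times\mathbb R$ and convex in $t$, with unique minimizer $g(a,X_i,q_i)$. By compactness, it exceeds its minimum by at least some $c_i>0$ whenever $t$ is at distance $u$ or more from the minimizer. The law of $c_i$ does not depend on $i$. Hence, for every $\eta>0$,

$$
\frac1{\hat n}\sum_i\mathbb P(|\hat t_i-t_i^*|>u)\le\mathbb P(c_0\le\eta)+\frac{R_n(\hat t)-R_n(t^*)}{\eta}.
$$

Let $n\to\infty$ and then $\eta\to0$. ∎

**Lemma 7.** *For all data and all $k\le K$, the average loss over $\mathcal I_n$ of each predictor in (2) exceeds that of its $k$-th rule by at most a deterministic quantity tending to $0$.*

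*Proof.* Treat the districts as rounds. For $\hat t$, (F1) with $\Delta=2K$ bounds the excess by $K(\log K+1)/\sqrt J$. For $\hat p$, the geometric mean is concave, so the average loss $\bar\ell(c)$ of $\hat p$ in district $c$ satisfies

$$
e^{-\bar\ell(c)}\ge\sum_kw_{k,c}\,e^{-\bar\ell_k(c)}.
$$

The product over $c$ telescopes, and bounds the excess by $(\log K)/J$. ∎

**Proof of Theorem 3.** For a positive definite matrix $\Sigma$, let $\Sigma_\lambda$ be obtained by raising to $\lambda$ all eigenvalues below $\lambda$. Put $m=L^N$.

(a) Let $\pi$ be any law on $[-B,B]^{\mathcal I_L}$. Consider the block model $Y=\theta+\varepsilon$, with $\theta\sim\pi$ and independent $\varepsilon\sim N(0,\Sigma)$, where $\Sigma=T_L(f)$. By (F3), $Q=\Sigma_\lambda^{-1}$ satisfies

$$
\frac1m\sum_i|Q_{ii}-\sigma_h^{-2}|\to0,\qquad
\frac1{2m}\log\frac{\det\Sigma_\lambda}{\det\Sigma}\to h .
$$

Each $\mathsf H(Y_i\mid Y_{-i})$ lies between $\frac12\log(2\pi e\inf f)$ and $\frac12\log(2\pi e(B^2+\sup f))$. Lemma 8 below therefore gives, uniformly in $\pi$ as $L\to\infty$,

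$$
\frac1m\sum_i\mathsf H(Y_i\mid Y_{-i})\le\frac12\log(2\pi e\sigma_h^2)+\frac{\sigma_h^2}{\lambda}\Big(\frac{I(\theta;Y)}m-h\Big)+o(1).
\tag{4}
$$

Fix $\delta>0$, then a large $L$, then a large $n$. Given a pattern in $\Theta_n$, let $\pi$ be the empirical law of its $L$-blocks contained in districts. The pattern has a dictionary $\mathcal D$ of accuracy $\delta$ with $\log|\mathcal D|\le m(h+\delta)$, and we may take its entries in $[-B,B]$. Let $w$ be the word nearest to the random block $\theta\sim\pi$. Then $\mathbb E\|\theta-w\|_1\le2\delta m$, and (F2) gives

$$
I(\theta;Y)\le\log|\mathcal D|+I(\theta;Y\mid w)
\le m(h+\delta)+\frac{\mathbb E\|\theta-w\|_2^2}{2\inf f}
\le m\Big(h+\delta+\frac{2B\delta}{\inf f}\Big).
\tag{5}
$$

Let $P$ be the law of $Y$ in this block model. If the conditional densities of $P$ are used in every block, their expected loss per site, averaged over the blocks, is the left side of (4). Using another law $P'$ adds at most the relative entropy $\mathrm{KL}(P\|P')$, by the chain rule.

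Round the atoms of $\pi$ to a fine rational grid, and approximate $\Sigma$ by a rational matrix. Replace the resulting weights by weights, from a fixed finite set of rational probability vectors, that are at least $e^{-\delta}$ times as large. By convexity of relative entropy, this yields a density rule $P'$ with $\mathrm{KL}(P\|P')\le2\delta$. It belongs to a finite list that does not depend on $n$ or on the pattern.

The $o(\hat n)$ sites outside the blocks have bounded expected loss. Lemma 7, (4) and (5) now prove (a), on letting $L\to\infty$ and then $\delta\to0$.

(b) For $h=0$, take $\mathcal S=\{0\}$ and use Kolmogorov's formula. Otherwise let $h'<h$, and let $\lambda'$ correspond to $h'$ in (3). Put $\Sigma=T_L(1/f)^{-1}$ and $P^*=N(0,\Sigma_{\lambda'})$.

Draw a codebook $\mathcal C$ of $M=\lfloor e^{mh}\rfloor$ independent words from $N(0,\Sigma_{\lambda'}-\Sigma)$. Let $P_{\mathcal C}$ be the law of $Y=w+\varepsilon$, where $w$ is a uniformly chosen codeword and $\varepsilon\sim N(0,\Sigma)$. Then $\mathbb EP_{\mathcal C}=P^*$. Jensen's inequality over the $M-1$ codewords not chosen gives the soft-covering bound (see [15])

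$$
\mathbb E\,\mathrm{KL}(P_{\mathcal C}\|P^*)\le\mathbb E\log(1+e^{\imath}/M),
$$

where

$$
\imath=\frac12\log\frac{\det\Sigma_{\lambda'}}{\det\Sigma}
+\frac12\big(Y^\top\Sigma_{\lambda'}^{-1}Y-\varepsilon^\top\Sigma^{-1}\varepsilon\big).
$$

Both quadratic forms have the law $\chi^2_m$. Thus $\mathbb E\imath=mh'+o(m)$ by (F3), and $\mathbb E|\imath-\mathbb E\imath|^4=O(m^2)$. Split the expectation according to whether $|\imath-\mathbb E\imath|\le m(h-h')/3$. The first part is exponentially small and the second is $O(1/m)$. Hence $\mathbb E\,\mathrm{KL}(P_{\mathcal C}\|P^*)\to0$.

We have $\mathbb E\,\mathsf H(P_{\mathcal C})=\mathsf H(P^*)-\mathbb E\,\mathrm{KL}(P_{\mathcal C}\|P^*)$. By concavity, the mean entropy of $Y_{-i}$ under $P_{\mathcal C}$ is at most its entropy under $P^*$. Some codebook therefore satisfies

$$
\frac1m\sum_i\mathsf H(Y_i\mid Y_{-i})
\ge\frac1{2m}\sum_i\log\frac{2\pi e}{(\Sigma_{\lambda'}^{-1})_{ii}}-o(1)
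=\frac12\log(2\pi e\sigma_{h'}^2)-o(1).
\tag{6}
$$

The last step is (F3), applied to $\Sigma_{\lambda'}^{-1}=\min(T_L(1/f),1/\lambda')$.

Let $\mathcal S$ consist of all translates of the arrays on $\mathbb Z^N$ whose $L$-blocks are codewords. It is closed and shift-invariant. It has at most $L^NM^{(n/L+2)^N}$ restrictions to $\mathcal I_n$, so $h_{\rm top}(\mathcal S)\le h$.

As a prior, choose the codewords independently and uniformly in each block. When predicting a site, reveal $\theta$ and $\varepsilon$ outside its block. By (F4), the block minus the conditional mean of its noise has law $P_{\mathcal C}$, independently of what was revealed. The Bayes loss per site is thus at least the left side of (6), up to a boundary term that vanishes as $n\to\infty$. Since $\sigma_h$ is continuous in $h$, taking $h'$ close to $h$ and $L$ large proves (b). ∎

**Lemma 8.** *Let $Y=\theta+\varepsilon$ in $\mathbb R^m$, $m\ge2$, where $\theta$ is bounded and independent of $\varepsilon\sim N(0,\Sigma)$. For $\lambda>0$ and $Q=\Sigma_\lambda^{-1}$,*

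$$
\lambda\sum_{i=1}^mQ_{ii}\Big\{\mathsf H(Y_i\mid Y_{-i})-\frac12\log\frac{2\pi e}{Q_{ii}}\Big\}
\le I(\theta;Y)-\frac12\log\frac{\det\Sigma_\lambda}{\det\Sigma}.
$$

*Proof.* We use the geometric Brascamp–Lieb inequality [2] in its entropic form [6]. It states that if $P_j$ are orthogonal projections, $b_j\ge0$ and $\sum b_jP_j=\mathrm{Id}$, then $\mathsf H(Z)\le\sum b_j\mathsf H(P_jZ)$. Each entropy is taken in the range of the projection.

Let $Z=Q^{1/2}Y$. For a unit vector $u$, put $P_u=\mathrm{Id}-uu^\top$ and

$$
E(u)=\mathsf H(Z)-\mathsf H(P_uZ)-\tfrac12\log(2\pi e).
$$

If $\sum c_ju_ju_j^\top=\mathrm{Id}$ with $c_j\ge0$, then $\sum c_j=m$ and $\sum c_jP_{u_j}=(m-1)\mathrm{Id}$. The inequality and (F2) give

$$
\sum_jc_jE(u_j)\le\mathsf H(Z)-\frac m2\log(2\pi e)
=I(\theta;Y)-\frac12\log\frac{\det\Sigma_\lambda}{\det\Sigma}.
\tag{7}
$$

Take first $u_i=Q^{1/2}\mathbf e_i/\sqrt{Q_{ii}}$ with $c_i=\lambda Q_{ii}$, where $(\mathbf e_i)$ is the canonical basis. These terms sum to $\lambda Q$. The vector $P_{u_i}Z$ is an invertible linear function of $Y_{-i}$, and adding one to $Y_i$ moves $Z$ by $\sqrt{Q_{ii}}\,u_i$. Hence $E(u_i)$ is the expression in braces.

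Complete the decomposition of the identity with orthonormal eigenvectors $u$ of $\Sigma$ whose eigenvalue $s$ exceeds $\lambda$, giving each the weight $1-\lambda/s$. Given $\theta$, the variable $u^\top Z$ is normal with variance one and is independent of $P_uZ$. Since conditioning reduces entropy, $E(u)\ge0$. Dropping these terms from (7) proves the lemma. ∎

**Proof of Theorem 4.** The idea is to place a deep trough of the noise spectrum on a narrow band where the trend resembles Gaussian white noise. For a symmetric set $A\subset\mathbb T^N$ and a field $U$, define the seminorm

$$
\|U\|_A^2=\limsup_n\frac1{\hat n}\,\mathbb E\,U^\top T_n(\mathbf 1_A)U
=\limsup_n\int_A\frac1{\hat n}\,\mathbb E\Big|\sum_{j\in\mathcal I_n}\chi_\omega(j)U_j\Big|^2d\omega .
$$

Take $\mathcal H$, $\vartheta$ and $v$ from Lemma 9 below. We reveal $\mathcal H$ to the predictor, and may then replace $\theta$ by $\vartheta$. Fix a positive integer $\nu$, put $t=2^{-\nu}$, and take $A$, $\mu$ and $G$ from the lemma.

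Let $|\theta_0|\le B$ and $\Lambda=(1+B^2)/\mu$. For $s>0$, let $\varepsilon^s$ be a Gaussian noise, independent of everything so far, with spectral density

$$
f_s=s+\Lambda\mathbf 1_{A^c}.
$$

Put $Y^s=\vartheta+\varepsilon^s$. In Steps 1 and 2, entropies and informations refer to restrictions to $\mathcal I_n$. Write $I_n(s)=I(\vartheta;Y^s\mid\mathcal H)$ and $T=T_n(\mathbf 1_A)$.

*Step 1. Raising the trough adds little entropy.* Let $P$ project on the eigenvectors of $T$ with eigenvalue at least $1-\min(1/2,t/\Lambda)$. By (F3), its rank is $k=\mu\hat n+o(\hat n)$. We have $P\preceq2T$, and $T_n(f_t)\preceq2t\,\mathrm{Id}$ on the range of $P$. By (10), for large $n$,

$$
\mathbb E|P(Y^t-G)|^2\le18t\mu\hat n+2tk+o(\hat n)\le21tk .
$$

The field $G$ is independent of $\mathcal H$, and the noise is independent of $(G,\vartheta,\mathcal H)$. Data processing and (F2) give

$$
I_n(t)\ge I(G;Y^t\mid\mathcal H)\ge I(PG;PY^t)\ge\frac k2\log\frac v{21t}.
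$$

In the other direction, $(1+\Lambda(1-x))^{-1}\le x+1/\Lambda$ on $[0,1]$. Thus $T_n(f_1)^{-1}\preceq T+\Lambda^{-1}\mathrm{Id}$, and (F2) and (10) give

$$
I_n(1)\le\hat n\mu\big(v+\tfrac12+o(1)\big).
$$

Finally, by (F3),

$$
\lim_n\frac1{2\hat n}\log\frac{\det T_n(f_1)}{\det T_n(f_t)}\le\frac\mu2\log\frac1t+\frac\mu2 .
$$

When these bounds are combined through (F2), the terms in $\log t$ cancel. We obtain

$$
\limsup_n\frac{\mathsf H(Y^1\mid\mathcal H)-\mathsf H(Y^t\mid\mathcal H)}{\hat n}\le C\mu,
\qquad C=v+1+\frac12\log\frac{21}v .
\tag{8}
$$

The constant $C$ does not depend on $\nu$.

*Step 2. At some level, white noise is nearly undetectable.* Write $Y^{2s}=Y^s+\sqrt s\,W$, where $W$ is an independent standard white noise. The variables $W_i$ are independent of each other and of $\mathcal H$. Therefore

$$
\begin{aligned}
\mathsf H(Y^{2s}\mid\mathcal H)-\mathsf H(Y^s\mid\mathcal H)
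&=I(W;Y^{2s},\mathcal H)\ge\sum_{i\in\mathcal I_n}I(W_i;Y^{2s},\mathcal H)\\
&\ge\frac12\sum_{i\in\mathcal I_n}\mathbb E\big(\mathbb E[W_i\mid Y^{2s}_{\mathcal I_n},\mathcal H]^2\big).
\end{aligned}
$$

The last inequality uses (F2) and $-\log(1-x)\ge x$. Put

$$
\kappa_s=\mathbb E\big(\mathbb E[W_0\mid Y^{2s}_{\mathbb Z^N},\mathcal H]^2\big).
$$

By stationarity and martingale convergence, the last sum above divided by $\hat n$ tends to $\kappa_s$. Sum over $s=t,2t,\dots,1/2$ and use (8). One of these $\nu$ values satisfies $\kappa_s\le2C\mu/\nu$, and we fix it.

*Step 3. Prediction errors are spread out.* Let $\tilde t$ depend on $(Y_j^{2s})_{j\ne0}$, on $\mathcal H$ and on independent randomness. The error $D=Y_0^{2s}-\tilde t$ is the sum of $\sqrt s\,W_0$ and a variable independent of $W_0$. For $a>0$, let $\phi(x)=\max(-1,\min(x/a,1))$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

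$$
\frac{\sqrt s}a\,\mathbb P(|D|\le a)=\mathbb E[W_0\phi(D)]\le\sqrt{\kappa_s}.
\tag{9}
$$

*Step 4. Passing to a Markov noise.* The function $1/f_{2s}$ is Riemann integrable and bounded away from zero, with integral at least $\mu/(2s)$. Choose an even trigonometric polynomial $q$ with $0<q\le1/f_{2s}$ and $\int q\ge\mu/(4s)$. Put $f=1/q$, so that $\sigma_0^2\le4s/\mu$.

Since $f\ge f_{2s}$, the noise with spectral density $f$ is $\varepsilon^{2s}$ plus an independent field. That field can be absorbed into $\tilde t$ in Step 3. Taking $a=\sigma_0/\eta$ in (9) gives

$$
\mathbb P(|Y_0-\tilde t|\le\sigma_0/\eta)\le\eta^{-1}\sqrt{8C/\nu}.
$$

It remains to choose $\nu\ge8C/\eta^4$. ∎

**Lemma 9.** *Let $\theta$ be as in Theorem 4. On an enlarged probability space, there are a shift-invariant $\sigma$-field $\mathcal H$ and a number $v>0$ such that $\vartheta=\theta-\mathbb E[\theta\mid\mathcal H]$ has the following property. For every $t\in(0,1)$ there are a symmetric union $A$ of two cubes, of measure $\mu>0$, and a field $G$ of independent $N(0,v)$ variables, independent of $\mathcal H$, with*

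$$
\|\vartheta\|_A^2\le2v\mu,\qquad\|\vartheta-G\|_A^2\le9t\mu .
\tag{10}
$$

*Proof.* Austin [1] proved that every free ergodic action of a countable amenable group splits as the direct product of a Bernoulli shift and an action of arbitrarily small entropy. Apply this to the product of the system generated by $\theta$ with a non-trivial Bernoulli shift, which is free and ergodic.

We obtain an i.i.d. field $\xi$ and an independent ergodic factor $\mathcal H$, of smaller entropy than $\theta$, which together determine $\theta$. Then $\vartheta\ne0$, since otherwise $\theta$ would be a factor of $\mathcal H$.

*Choice of a frequency.* Put

$$
\vartheta_j^{(r)}=\mathbb E[\vartheta_j\mid\mathcal H,\ \xi_k,\ \|k-j\|\le r].
$$

This field is bounded by $2B$. Given $\mathcal H$, it is centred and $2r$-dependent. It therefore has a continuous spectral density $\gamma_r$.

The variables with absolutely continuous spectral measure form a closed subspace of $L^2$, and $\vartheta_0^{(r)}\to\vartheta_0$ in $L^2$. Hence $\vartheta$ and $\vartheta-\vartheta^{(r)}$ have spectral densities $\gamma$ and $\beta_r$. They satisfy $\int\gamma>0$, $\int\beta_r\to0$, and $|\sqrt\gamma-\sqrt{\gamma_r}|\le\sqrt{\beta_r}$ almost everywhere.

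Choose $\omega$ with the following properties:

- it is a Lebesgue point of $\gamma$ and of every $\beta_r$, and the last inequality holds at $\omega$ for every $r$;
- $v=\gamma(\omega)>0$ and $\liminf_r\beta_r(\omega)=0$;
- $\chi_{2\omega}$ is not an eigenvalue of the factor $\mathcal H$. In particular $2\omega\ne0$.

Such a point exists, by Fatou's lemma and because there are only countably many eigenvalues. Given $t$, fix $r$ with $\beta_r(\omega)<t$.

*Gaussian coupling.* Let $\tilde\vartheta$ equal $\vartheta^{(r)}$ at the sites whose neighbourhood of radius $r$ lies in their $L$-block, and $0$ elsewhere. Given $\mathcal H$, the blocks of $\tilde\vartheta$ are independent. For a field $U$, put

$$
S(U)=L^{-N/2}\sum_{j\in\mathcal I_L}\chi_\omega(j)U_j .
$$

The conditional covariances $\mathbb E[\vartheta_j^{(r)}\vartheta_{j+k}^{(r)}\mid\mathcal H]$ are bounded and stationary in $j$, and vanish for $\|k\|>2r$. Apply the mean ergodic theorem to their averages, and to their averages weighted by $\chi_{2\omega}(j)$. As $L\to\infty$, this gives in $L^2$

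$$
\mathbb E[|S(\tilde\vartheta)|^2\mid\mathcal H]\to\gamma_r(\omega),\qquad
\mathbb E[S(\tilde\vartheta)^2\mid\mathcal H]\to0 .
$$

By the central limit theorem for bounded $2r$-dependent variables, the conditional law of $S(\tilde\vartheta)$ converges in probability to the circular complex normal law of variance $\gamma_r(\omega)$. The conditional second moments converge and are uniformly bounded. Hence the squared quadratic Wasserstein distance to this law tends to $0$ in mean.

For a white noise $G$ of variance $v$, the law of $S(G)$ tends in the same distance to the circular normal law of variance $v$. The distance between the two limits is $|\sqrt v-\sqrt{\gamma_r(\omega)}|<\sqrt t$.

For large $L$, we can therefore couple $S(\tilde\vartheta)$ with $S(G)$, given $\mathcal H$, so that $\mathbb E|S(\tilde\vartheta-G)|^2<t$. Draw the rest of $G$ on the block from its Gaussian conditional law. Repeat the shifted construction in every block, independently given $\mathcal H$. The resulting field $G$ is a white noise independent of $\mathcal H$, and the blocks of $\tilde\vartheta-G$ are centred, uncorrelated and identically distributed.

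*Choice of the band.* The field $\vartheta^{(r)}-\tilde\vartheta$ is centred and bounded by $2B$. Its correlations have range $2r$, and it is supported on a fraction at most $2Nr/L$ of the sites. We fix $L$ so large that, in addition,

$$
4B^2(4r+1)^N\,\frac{2Nr}L\le t .
$$

Then $\|\vartheta^{(r)}-\tilde\vartheta\|_A^2\le t\mu$ for every symmetric set $A$ of measure $\mu$.

Let $A$ be the union of two small cubes centred at $\pm\omega$. The expected periodogram of $\tilde\vartheta-G$ converges uniformly to a continuous even function, whose value at $\omega$ is $\mathbb E|S(\tilde\vartheta-G)|^2<t$. Since $\omega$ is a Lebesgue point, small enough cubes satisfy

$$
\|\tilde\vartheta-G\|_A^2\le t\mu,\qquad
\|\vartheta-\vartheta^{(r)}\|_A^2=\int_A\beta_r\le t\mu,\qquad
\|\vartheta\|_A^2=\int_A\gamma\le2v\mu .
$$

The triangle inequality gives (10). ∎

**Proof of Corollary 5.** If $h_{\rm top}(\mathcal S)=0$, Theorem 2(b) applies to every sequence of patterns in $\mathcal S$. The ratio therefore tends to $1$ for every $f$.

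If $h_{\rm top}(\mathcal S)>0$, the variational principle [20] and the ergodic decomposition provide an ergodic law on $\mathcal S$ with positive entropy. Use this law as a prior, with the noise of Theorem 4. By stationarity, every predictor has Bayes risk at least $\min(\alpha,1-\alpha)(1-\eta)\sigma_0/\eta$ at every site. Let $\eta\to0$. ∎
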